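# Locally Minimax Estimation of the Pickands Dependence Function at Every Bivariate Extreme-Value Copula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Segers (2004) constructed an adaptive estimator of the Pickands dependence function whose asymptotic variance is minimal within a given class, at a fixed copula and for known margins. We construct a rank-based estimator that is optimal among all estimators, uniformly on neighbourhoods. For independent bivariate observations with unknown continuous margins, we determine the exact local asymptotic minimax mean squared error, both pointwise and integrated. Neighbourhoods are taken in the uniform norm and shrink after the sample size has tended to infinity. A single estimator attains this risk at every extreme-value copula. No smoothness is required: the copula may have singular components, and the dependence function may have a kink at the point of estimation. The risk at a kink is the larger of two one-sided variance bounds. A parallel result holds for known margins.

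*Key words:* adaptive estimator; copula; local asymptotic minimax risk; Pickands dependence function; ranks
*JEL:* C13, C14
*MSC:* 62G05, 62G20, 62G32, 62H12

## 1 Introduction

The dependence between component-wise maxima is commonly modelled by an extreme-value copula. In two dimensions, such a copula has the form
$$C_A(e^{-x},e^{-y})=\exp\{-(x+y)A(y/(x+y))\},$$
where the *Pickands dependence function* $A$ is convex and $t\vee(1-t)\le A(t)\le1$ (Pickands 1981). Let $\mathcal P$ be the set of distribution functions $F=C_A(F_1,F_2)$ with continuous margins, and write $A=A_F$. The problem is to estimate $A$ from $n$ independent observations from $F$.

For known margins, the classical estimators are those of Pickands (1981) and of Capéraà, Fougères and Genest (1997). Segers (2004, Theorem 5.2) corrected the latter by two marginal control variates. He showed that, if $A(1/2)>1/2$, their optimal coefficients can be estimated at no asymptotic cost. Gudendorf and Segers (2011) extended this to higher dimensions. Segers left open both the case of unknown margins and the lower bound for arbitrary estimators.

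Genest and Segers (2009) found the limit laws of the rank-based versions of the classical estimators for twice continuously differentiable $A$, and restated the efficiency problem. Bücher, Dette and Volgushev (2011) and Peng, Qian and Yang (2013) introduced larger classes of weighted estimators. The former authors also characterized the optimal weights in their class, which depend on the unknown copula. Efficient procedures with unknown margins are available for smooth parametric copula families (Chen, Fan and Tsyrennikov 2006; Segers, van den Akker and Werker 2014).

Our main result, Theorem 4.1, strengthens the theorem of Segers in four ways.

1. The competitors are all estimators.
2. The margins are unknown.
3. Optimality concerns the maximal mean squared error over a neighbourhood, rather than a limit law at one copula.
4. Every $A$ and every $t\in(0,1)$ are covered, including kinks of $A$, where the limit law can be non-Gaussian.

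Theorem 4.3 gives the version for known margins, and compares it directly with the estimator of Segers.

The main difficulty is the lower bound. If the copula has a singular component, then perturbing a margin moves that component, and the usual marginal scores do not exist. We show that the copula can be smoothed with arbitrarily small gain of information, provided the smoothing kernel is spread over many scales.

Several ingredients come from earlier work. Our control variates are the departures from max-stability that Kojadinovic, Segers and Yan (2011) used for testing. We combine them by Tikhonov regularization, as Carrasco and Florens (2000) do for a continuum of moment conditions. Linearizing a non-smooth empirical copula in $L^2$ follows Bücher, Segers and Volgushev (2014). The smoothing argument is a commutator estimate in the manner of DiPerna and Lions (1989), and the idea of adapting the kernel to a singular measure appears in Ambrosio (2004). At a kink, the problem resembles that of estimating the larger of two normal means (Blumenthal and Cohen 1968).

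Section 2 defines the variance bound. Section 3 introduces the estimator and gives its asymptotics. Section 4 contains the optimality results, and Section 5 the proofs.

## 2 Bivariate extreme-value copulas

### 2.1 Scores and cumulative hazards

Call $\ell:[0,\infty)^2\to[0,\infty)$ a *tail function* if it is convex, homogeneous of order one, non-decreasing in each argument and positive away from the origin. Then $e^{-\ell}$ is the survivor function of a pair $(X,Y)$ with exponential margins, whose law we denote by $P_\ell$. Put $\rho=\ell(X,Y)$. The associated Pickands function is
$$A(t)=\ell(x_t,y_t),\qquad x_t=(1-t)/\ell(1,0),\quad y_t=t/\ell(0,1).$$
We call $\ell$ *standard* if $\ell(1,0)=\ell(0,1)=1$. If $(U,V)$ has distribution function $C_A$, then $(-\log U,-\log V)$ has the standard tail function belonging to $A$.

We also use the coordinates $r=\log x$ and $s=\log y$, and put $z=s-r$. Subscripts $r,s,x,y$ denote derivatives in the sense of distributions. The functions $p=\ell_x$ and $q=\ell_y$ are bounded and depend only on $z$; $p$ is non-increasing and $q$ is non-decreasing. We take them right-continuous, and define them on the axes by their limits. The measure $\nu=-\ell_{rs}$ equals $(x\wedge y)\,H(dz)\,dr$ for a finite measure $H$ on $\mathbb R$, and
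$$P_\ell=e^{-\ell}\mu,\qquad \mu=\nu+\ell_r\ell_s\,dr\,ds. \tag{1}$$
Applying (1) to $\eta\ell$ shows that $\int e^{-\eta\ell}d\mu\le\eta^{-2}$ for $0<\eta\le1$.

Let $L_0^2(P_\ell)$ be the space of centred, square-integrable functions, with norm $\|\cdot\|$. For $g$ in this space, put
$$D_g(x,y)=-\mathrm E[g\mid X>x,\,Y>y].$$
This is the first-order change in the cumulative hazard $\ell$ caused by the score $g$.

**Lemma 2.1** *Let $h$ be continuous on $[0,\infty)^2$, with $h_r,h_s$ locally integrable, $h(0,0)=0$, and $he^{-\ell}\to0$ at infinity. Let $g\in L^2(P_\ell)$. Then $g$ is centred and $h=D_g$ if and only if*
$$\mathcal L_\ell h:=-h_{rs}+\ell_sh_r+\ell_rh_s-h\mu=g\mu .$$
*In that case, with $f_X$ the density of $X$,*
$$h^2e^{-\ell}\le \mathrm E[g^2\mathbf 1(X>x,Y>y)],\qquad (h_x-ph)^2e^{-\ell}\le p\,f_X(x)\,\mathrm E[g^2\mathbf 1(Y>y)\mid X=x]. \tag{2}$$
*The analogous bound holds for $h_y$.*

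### 2.2 The variance bound

Separate the effect of $g$ on the margins from its effect on the copula by writing
$$D_g=k_g+p\,a(x)+q\,b(y),\qquad a(x)=\frac{D_g(x,0)}{\ell(1,0)},\quad b(y)=\frac{D_g(0,y)}{\ell(0,1)}. \tag{3}$$
The function $k_g$ vanishes on the axes. To first order, the copula remains an extreme-value copula when $k_g$ is homogeneous. Define therefore the closed subspace
$$\mathcal T(\ell)=\{g\in L_0^2(P_\ell):k_g\text{ is homogeneous of order one}\},$$
and let $\Pi$ be the orthogonal projection onto it.

For standard $\ell$ and $0<t<1$, put
$$p^\pm=A(t)-tA'(t\pm),\qquad q^\pm=A(t)+(1-t)A'(t\pm),$$
$$\chi_{x,y}=1-e^{\ell(x,y)}\mathbf 1(X>x,Y>y),\qquad \varphi_t^\pm=\chi_{1-t,t}-p^\pm\chi_{1-t,0}-q^\pm\chi_{0,t}.$$
Since $\langle g,\chi_{x,y}\rangle=D_g(x,y)$, the numbers $\langle g,\varphi_t^\pm\rangle$ are the one-sided limits of $k_g(1-\cdot,\cdot)$ at $t$. Our bound is
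$$\sigma^2(A,t)=\max\{\|\Pi\varphi_t^-\|^2,\ \|\Pi\varphi_t^+\|^2\}. \tag{4}$$
Where $A$ is differentiable, the two functions coincide and we write $\varphi_t$. We set $\varphi_0=\varphi_1=0$.

## 3 A reweighted empirical copula

### 3.1 Estimator

Write $C=C_A$ and $\mathbf u=(u,v)$. Let $\mathbf U_i=(U_i,V_i)$ be the unobserved probability integral transforms of the data. Let $\hat{\mathbf U}_i$ be the pairs of ranks divided by $n$, and $C_n$ their empirical distribution function.

Let $\mathbb W=L^2([0,1]^2\times\{2,3\})$. For a bounded function $B$ on $[0,1]^2$, define $\Delta(B)\in\mathbb W$ by
$$\Delta(B)(\mathbf u,j)=B(\mathbf u)-B(\mathbf u^{1/j})^j,\qquad \mathbf u^{1/j}=(u^{1/j},v^{1/j}).$$
Max-stability gives $\Delta(C)=0$. With $\dot C_1,\dot C_2$ the almost everywhere defined partial derivatives of $C$, put
$$MB(\mathbf u)=B(\mathbf u)-\dot C_1(\mathbf u)B(u,1)-\dot C_2(\mathbf u)B(1,v),$$
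$$JB(\mathbf u,j)=MB(\mathbf u)-jC(\mathbf u^{1/j})^{j-1}MB(\mathbf u^{1/j}).$$
Let $e_{\mathbf u}=\mathbf 1(\mathbf U\le\mathbf u)-C(\mathbf u)$, and let $\zeta\in\mathbb W$ be the image under $J$ of the random function $\mathbf u\mapsto e_{\mathbf u}$. The norm of $\zeta$ is bounded by a universal constant.

Define $K:L_0^2\to\mathbb W$ by $Kg=\mathrm E[g\zeta]$. Then $K^*\psi=\langle\psi,\zeta\rangle$, and $\Sigma=KK^*$ is the covariance operator of $\zeta$.

**Lemma 3.1** *The kernel of $K$ is $\mathcal T(\ell)$. Consequently $\|\Pi\varphi\|^2=\inf_{\psi\in\mathbb W}\operatorname{Var}(\varphi-\langle\psi,\zeta\rangle)$ for $\varphi\in L_0^2$.*

So (4) is a residual variance after regression on a continuum of control variates. We carry out this regression on the sample.

1. Estimate $\dot C_1(u,v)$ by the difference quotient of $C_n(\cdot,v)$ over $[u-n^{-1/4},u+n^{-1/4}]\cap[0,1]$, and $\dot C_2$ likewise. Insert these estimates and $C_n$ into $J$ to obtain $\hat J$.

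2. Let $\hat\zeta_i$ be the image under $\hat J$ of $\mathbf u\mapsto\mathbf 1(\hat{\mathbf U}_i\le\mathbf u)-C_n(\mathbf u)$, and put $\hat\Sigma=n^{-1}\sum_i\hat\zeta_i\otimes\hat\zeta_i$.

3. Define weights, which sum to one, and a weighted distribution function by
$$w_i=\frac1n\Big\{1-\big\langle\hat\zeta_i,(\hat\Sigma+\lambda_n)^{-1}\Delta(C_n)\big\rangle\Big\},\qquad \hat H_n(\mathbf u)=\sum_{i=1}^nw_i\mathbf 1(\hat{\mathbf U}_i\le\mathbf u).$$

4. Let $\hat u$ be the smallest $i/n$ with $\hat H_n(i/n,1)\ge e^{-(1-t)}$, and $\hat v$ the smallest $i/n$ with $\hat H_n(1,i/n)\ge e^{-t}$. Put
$$\hat A_n(t)=-\log\{e^{-2}\vee\hat H_n(\hat u,\hat v)\wedge1\}.$$

The weights do not depend on $t$ and are found from one $n\times n$ linear system. Throughout, $\lambda_n\in(0,1]$ is a fixed sequence with
$$\lambda_n\to0,\qquad n^{1/16}\lambda_n\to\infty. \tag{5}$$

### 3.2 Asymptotics

Let $\mathbb G$ be the centred Gaussian process on $L_0^2(P_\ell)$ whose covariance is the inner product. As $\hat A_n$ depends only on the ranks, its law depends only on $A$.

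**Theorem 3.2** *Assume (5). For every $A$ and $0<t<1$,*
$$n^{1/2}\{\hat A_n(t)-A(t)\}\rightsquigarrow\mathbb G(\Pi\varphi_t^-)\vee\mathbb G(\Pi\varphi_t^+).$$
*If $A$ is differentiable on $(0,1)$, then $n^{1/2}(\hat A_n-A)\rightsquigarrow\{\mathbb G(\Pi\varphi_t)\}_{t\in[0,1]}$ in $\ell^\infty[0,1]$.*

The next result allows the copula to change with $n$, and puts no condition on the speed at which it converges.

**Theorem 3.3** *Assume (5). The sixth moment of $n^{1/2}\|\hat A_n-A\|_\infty$ is bounded uniformly in $n$ and $A$. If $A_n$ are Pickands functions converging uniformly to $A$, then for $0<t<1$,*
$$\limsup_{n\to\infty}\ n\,\mathrm E_{A_n}\{\hat A_n(t)-A_n(t)\}^2\le\sigma^2(A,t).$$

## 4 Minimizing the asymptotic risk

### 4.1 Minimal risk

For $F\in\mathcal P$, let $\mathcal N_\delta=\{G\in\mathcal P:\|G-F\|_\infty<\delta\}$. Infima below are over all estimators $T_n$, whether or not they are based on ranks.

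**Theorem 4.1** *Assume (5), and let $F\in\mathcal P$ be arbitrary, with Pickands function $A$.*

*(i) For every $0<t<1$,*
$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\inf_{T_n}\sup_{G\in\mathcal N_\delta}n\,\mathrm E_G\{T_n-A_G(t)\}^2=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{G\in\mathcal N_\delta}n\,\mathrm E_G\{\hat A_n(t)-A_G(t)\}^2=\sigma^2(A,t).$$

*(ii) The same holds for integrated squared error on $[0,1]$, with limit $\int_0^1\sigma^2(A,t)\,dt$.*

**Corollary 4.2** *Assume (5) and fix $0<t<1$. Let $\mathcal U$ be a non-empty set of Pickands functions, with interior $\mathcal U^\circ$ and closure $\overline{\mathcal U}$ in the space of all Pickands functions under the uniform norm. Then*
$$\sup_{\mathcal U^\circ}\sigma^2(\cdot,t)\le\liminf_n\inf_{T_n}\sup_{A_G\in\mathcal U}n\,\mathrm E_G\{T_n-A_G(t)\}^2\le\limsup_n\sup_{A_G\in\mathcal U}n\,\mathrm E_G\{\hat A_n(t)-A_G(t)\}^2\le\sup_{\overline{\mathcal U}}\sigma^2(\cdot,t).$$
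*In particular, $\hat A_n(t)$ is asymptotically minimax, with the exact constant, over the whole model. The same is true over balls with any given centre, for all but countably many radii.*

**Comments.**

(i) The $L^2$-projection of $\hat A_n$ onto the closed convex set of Pickands functions (Fils-Villetard, Guillou and Segers 2008) does not increase the integrated squared error. Hence it is a genuine Pickands function that also attains the bound in Theorem 4.1(ii).

(ii) The rank-based estimators of Genest and Segers (2009) and of Bücher *et al.* (2011) have, under the conditions of those papers, influence functions of the form
$$\int\{\chi_{c(1-t),ct}-p\chi_{c(1-t),0}-q\chi_{0,ct}\}\,\pi(dc),\qquad \int c\,\pi(dc)=1.$$
Such a function has inner product $k_g(1-t,t)$ with every $g\in\mathcal T(\ell)$, so its projection is $\Pi\varphi_t$. Its variance is therefore at least $\sigma^2(A,t)$, for any choice of weights.

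(iii) The order of the limits in Theorem 4.1 is part of the statement. We do not claim a convolution theorem along paths through a singular copula, nor a rate for the convergence of the risk.

### 4.2 Known margins

Suppose now that the $\mathbf U_i$ are observed. Make the following changes in Section 3.1:

- use $\mathbf U_i$ in place of $\hat{\mathbf U}_i$, and the identity in place of $M$;
- append to $\Delta(B)$ the functions $B(u,1)-u$ and $B(1,v)-v$;
- append to $JB$ the functions $B(u,1)$ and $B(1,v)$;
- take $(\hat u,\hat v)=(e^{-(1-t)},e^{-t})$.

Call the resulting estimator $\hat A_n^0$. Let $\Pi^0$ be the projection onto
$$\mathcal T^0(\ell)=\{g:D_g\text{ is homogeneous and vanishes on the axes}\},$$
and put $\sigma_0^2(A,t)=\|\Pi^0\chi_{1-t,t}\|^2$.

**Theorem 4.3** *Assume (5). In the model with known margins, Theorem 4.1 holds with $\hat A_n^0$ and $\sigma_0^2$ in place of $\hat A_n$ and $\sigma^2$. For every $A$,*
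$$n^{1/2}(\hat A_n^0-A)\rightsquigarrow\{\mathbb G(\Pi^0\chi_{1-t,t})\}_{t\in[0,1]}\quad\text{in }\ell^\infty[0,1].$$
*Moreover, $\sigma_0^2(A,t)$ is at most the asymptotic variance of the estimator in Theorem 5.2 of Segers (2004).*

### 4.3 Special case: independence

Let $A\equiv1$. For $g\in L_0^2$, put $g^\circ=g-\mathrm E[g\mid X]-\mathrm E[g\mid Y]$. Then
$$k_g(x,y)=-e^{x+y}\,\mathrm E[g^\circ\mathbf 1(X\le x,Y\le y)].$$
By the Cauchy–Schwarz inequality, this is $o(x+y)$ at the origin. If $k_g$ is homogeneous, it therefore vanishes, so $\sigma^2=\sigma_0^2=0$.

Both estimators thus have mean squared error $o(1/n)$ along every sequence of extreme-value copulas tending to independence. At $t=1/2$, the optimal variance in Segers (2004, Section 5.2) is about $0.27$, and the variance of the rank-based Pickands estimator is $1/3$.

## 5 Proofs

The letter $c$ denotes positive constants that may change from line to line.

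### 5.1 Proofs for Section 2

**Proof of Lemma 2.1**

The identity $h=D_g$ says that $-he^{-\ell}$ is the survivor function of the signed measure $gP_\ell$. By the product rule, $\partial_r\partial_s(-he^{-\ell})=e^{-\ell}\mathcal L_\ell h$, which proves necessity. For sufficiency, integrate over $(x,\infty)\times(y,\infty)$; letting $(x,y)\to0$ shows that $g$ is centred.

Differentiation in $x$ gives
$$(h_x-ph)e^{-\ell}=f_X(x)\,\mathrm E[g\mathbf 1(Y>y)\mid X=x],\qquad pe^{-\ell}=f_X(x)\Pr[Y>y\mid X=x].$$
Both bounds in (2) now follow from the Cauchy–Schwarz inequality. □

### 5.2 Proofs for Section 3

**Proof of Lemma 3.1**

At $\mathbf u=(e^{-x},e^{-y})$ we have $\mathrm E[ge_{\mathbf u}]=-CD_g$, $\dot C_1=e^{x}Cp$ and $\dot C_2=e^yCq$. Hence $M$ maps $\mathbf u\mapsto\mathrm E[ge_{\mathbf u}]$ to $-Ck_g$, and
$$Kg(\mathbf u,j)=-C(\mathbf u)\{k_g(x,y)-jk_g(x/j,y/j)\}.$$
This vanishes if $k_g$ is homogeneous.

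Conversely, $k_g$ is continuous along rays and right-continuous in $z$. So $Kg=0$ implies $k_g(x,y)=jk_g(x/j,y/j)$ everywhere, for $j=2,3$. The numbers $2^i3^l$ with $i,l\in\mathbb Z$ are dense in $(0,\infty)$, and thus $k_g$ is homogeneous. The last claim holds because the range of $K^*$ is dense in the orthogonal complement of $\ker K$. □

Write $O_*(b_n)$ for a random variable whose $L^k$-norm is $O(b_n)$ for every $k$, uniformly in $A$. Let $\mathbb G_n$ be the empirical process of the $\mathbf U_i$, and put $\mathbb B_n(\mathbf u)=\mathbb G_ne_{\mathbf u}$.

**Lemma 5.1** *Each of the following is $O_*(n^{-1/8})$:*
$$\|n^{1/2}\Delta(C_n)-J\mathbb B_n\|,\qquad\|\hat\Sigma-\Sigma\|,\qquad\sup_{\mathbf u}\Big\|\frac1n\sum_i\mathbf 1(\mathbf U_i\le\mathbf u)\hat\zeta_i-Ke_{\mathbf u}\Big\|.$$

*Proof.* The function $\dot C_1=e^{x-\ell}p$ takes values in $[0,1]$, is non-increasing in $u$ and non-decreasing in $v$. Its oscillation over a square is therefore a difference of values at two opposite corners, and the integral of this difference over the centre of the square telescopes. The same applies to $\dot C_2$. If $\omega_\delta(\mathbf u)$ is the sum of the two oscillations over the square with centre $\mathbf u$ and half-width $\delta$, it follows that
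$$\textstyle\int\omega_\delta^2\,d\mathbf u\le c\delta. \tag{6}$$

We have $\|\mathbb B_n\|_\infty=O_*(1)$ by the exponential inequality of Kiefer (1961). By Bernstein's inequality on a grid of mesh $1/n$, the oscillation of $\mathbb B_n$ over distances at most $n^{-1/3}$ is $O_*(n^{-1/8})$.

Let $\mathbf u'=(U_{(\lfloor nu\rfloor)},V_{(\lfloor nv\rfloor)})$, with $U_{(0)}=V_{(0)}=0$. Then
$$C_n(\mathbf u)=C(\mathbf u')+n^{-1/2}\mathbb B_n(\mathbf u'),\qquad u'=u-n^{-1/2}\mathbb B_n(u',1)+O(1/n),$$
and similarly for $v'$. In particular $\|C_n-C\|_\infty=O_*(n^{-1/2})$. Outside an event whose probability is smaller than any power of $1/n$, every $\mathbf u'$ is within $n^{-1/3}$ of $\mathbf u$, and then
$$|n^{1/2}(C_n-C)-M\mathbb B_n|\le O_*(n^{-1/8})+O_*(1)\,\omega_{n^{-1/3}}.$$
By (6), the left side is $O_*(n^{-1/8})$ in $L^2(d\mathbf u)$. The map $\mathbf u\mapsto\mathbf u^{1/j}$ sends Lebesgue measure to a measure with bounded density. Expanding the $j$th power gives the first claim.

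The estimated derivatives lie in $[0,2]$ and are within $O_*(n^{-1/4})+\omega_{n^{-1/4}}$ of the true ones. So each value of $\hat\zeta_i$ is a linear combination of six centred indicators, with bounded coefficients that differ from those of $\zeta$ by $O_*(n^{-1/8})$ in $\mathbb W$.

The sample covariance of two such indicators is $C_n(\mathbf u\wedge\mathbf u'')-C_n(\mathbf u)C_n(\mathbf u'')$. It is uniformly within $O_*(n^{-1/2})$ of $\mathrm E[e_{\mathbf u}e_{\mathbf u''}]$. This proves the second claim. The third follows in the same way, because $\mathbf 1(\mathbf U_i\le\mathbf u)=\mathbf 1(\hat{\mathbf U}_i\le\tilde{\mathbf u})$ for a point $\tilde{\mathbf u}$ that does not depend on $i$ and is uniformly within $O_*(n^{-1/2})$ of $\mathbf u$. □

Put
$$\tilde{\mathbb B}_n(\mathbf u)=n^{1/2}\Big\{\sum_iw_i\mathbf 1(\mathbf U_i\le\mathbf u)-C(\mathbf u)\Big\}.$$

**Lemma 5.2** *The moment $\mathrm E\|\tilde{\mathbb B}_n\|_\infty^6$ is bounded uniformly in $n$ and $A$. Suppose that the $n$th sample is drawn under $A_n$, where $A_n\to A$. Then every subsequence has a further subsequence along which $\tilde{\mathbb B}_n$ converges weakly in $\ell^\infty([0,1]^2)$ to a continuous, centred Gaussian process $\tilde{\mathbb B}$. For finite sums,*
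$$\operatorname{Var}\Big(\sum_lc_l\tilde{\mathbb B}(\mathbf u_l)\Big)\le\Big\|\Pi\sum_lc_le_{\mathbf u_l}\Big\|^2,$$
*where the right side is computed under $A$. Equality holds if $A_n=A$ for all $n$.*

*Proof.* Write $\lambda=\lambda_n$ and
$$\Pi_\lambda=I-K^*(KK^*+\lambda)^{-1}K=\lambda(K^*K+\lambda)^{-1}.$$
By Lemma 5.1 and the resolvent identity, uniformly in $\mathbf u$,
$$\tilde{\mathbb B}_n(\mathbf u)=\mathbb B_n(\mathbf u)-\langle Ke_{\mathbf u},(\Sigma+\lambda)^{-1}J\mathbb B_n\rangle+O_*(\lambda^{-2}n^{-1/8})=\mathbb G_n\Pi_\lambda e_{\mathbf u}+O_*(\lambda^{-2}n^{-1/8}).$$
The remainder tends to zero by (5).

The operator $I-\Pi_\lambda$ is a contraction. Since $\|(KK^*+\lambda)^{-1}K\|\le\lambda^{-1/2}$ and $\zeta$ is bounded, also $\|(I-\Pi_\lambda)f\|_\infty\le c\lambda^{-1/2}\|f\|$. Rosenthal's inequality gives
$$\mathrm E|\mathbb G_n(I-\Pi_\lambda)(e_{\mathbf u}-e_{\mathbf u'})|^6\le c\{1+(n\lambda)^{-2}\}\|e_{\mathbf u}-e_{\mathbf u'}\|^6\le c|\mathbf u-\mathbf u'|^3.$$
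By Kolmogorov's continuity theorem, a Hölder norm of this process has a uniformly bounded sixth moment. The process $\mathbb B_n$ is asymptotically equicontinuous uniformly in $A$, because the orthants form a Vapnik–Červonenkis class and the margins are uniform. This proves the moment bound and tightness.

The functions $\Pi_\lambda e_{\mathbf u}$ are bounded by $c\lambda^{-1/2}=o(n^{1/2})$. Lindeberg's theorem therefore applies along any subsequence on which the covariances converge.

Let $\varphi=\sum_lc_le_{\mathbf u_l}$. Under $A_n$,
$$\|\Pi_\lambda\varphi\|^2\le\langle\varphi,\Pi_\lambda\varphi\rangle=\min_{\psi\in\mathbb W}\{\operatorname{Var}(\varphi-\langle\psi,\zeta\rangle)+\lambda\|\psi\|^2\}.$$
For fixed $\psi$, the variance on the right converges to its value under $A$. Indeed, the copulas converge uniformly, and by convexity their derivatives converge boundedly almost everywhere. Taking the infimum over $\psi$ and using Lemma 3.1 proves the inequality. For fixed $A$, the operators $\Pi_\lambda$ converge strongly to $\Pi$, which gives equality. □

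**Proof of Theorems 3.2 and 3.3**

Let $(x,y)=(1-t,t)$ and $\mathbf u=(e^{-x},e^{-y})$, and put $\mathbf u'=(U_{(n\hat u)},V_{(n\hat v)})$. Lemma 5.1 and (5) imply $\max_i|w_i|=O_*(1/n)$. Hence, uniformly in $t$,
$$\hat H_n(\hat u,\hat v)=C(\mathbf u')+n^{-1/2}\tilde{\mathbb B}_n(\mathbf u'),\qquad u'=u-n^{-1/2}\tilde{\mathbb B}_n(u',1)+O_*(1/n), \tag{7}$$
and similarly for $v'$. Copulas are Lipschitz, and so is the logarithm on $[e^{-2},1]$. The moment bound in Theorem 3.3 thus follows from Lemma 5.2.

Now fix $0<t<1$, let $A_n\to A$, and denote the standard tail functions by $\ell_n$ and $\ell$. Pass to a subsequence as in Lemma 5.2, and put $\mathbb D(x,y)=-e^{\ell(x,y)}\tilde{\mathbb B}(e^{-x},e^{-y})$. With $z=\log(y/x)$, define
$$\gamma_n(d)=n^{1/2}\{\ell_n(x,ye^{d/\sqrt n})-\ell_n(x,y)\}.$$
These functions are equi-Lipschitz on compact sets. Along a further subsequence, they converge locally uniformly to a function $\gamma$ with $\gamma(0)=0$. By convexity, the slopes of $\gamma$ lie in $[yq^-,yq^+]$.

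Write $\mathbf u'=(e^{-x'},e^{-y'})$. By homogeneity, $\ell_n(x',y')=(x'/x)\,\ell_n(x,ye^{z'-z})$ with $z'=\log(y'/x')$. So (7) yields
$$n^{1/2}\{\hat A_n(t)-A_n(t)\}\rightsquigarrow W+\gamma(Z),$$
where
$$W=\mathbb D(x,y)-A(t)\frac{\mathbb D(x,0)}x,\qquad Z=\frac{\mathbb D(x,0)}x-\frac{\mathbb D(0,y)}y.$$
Since $xp^\pm+yq^\pm=A(t)$,
$$W+yq^\pm Z=\mathbb D(x,y)-p^\pm\mathbb D(x,0)-q^\pm\mathbb D(0,y).$$
By Lemma 5.2, this variable has variance at most $\|\Pi\varphi_t^\pm\|^2$.

Write $W=\beta Z+W'$, with $W'$ centred and independent of $Z$. As $|\beta Z+\gamma(Z)|\le\max_\pm|\beta+yq^\pm|\,|Z|$, we obtain
$$\mathrm E\{W+\gamma(Z)\}^2\le\max_\pm\mathrm E(W+yq^\pm Z)^2\le\sigma^2(A,t).$$
Together with the moment bound, this proves Theorem 3.3.

If $A_n=A$, then $\gamma(d)=\max_\pm yq^\pm d$ and $\mathbb D(x,y)$ is a version of $\mathbb G(\Pi\chi_{x,y})$. This is the first part of Theorem 3.2. If $A$ is differentiable, then $C$ is continuously differentiable on $(0,1]^2\setminus\{(1,1)\}$. Expanding (7) uniformly in $t$ gives the second part. □

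### 5.3 Proofs for Section 4

Call a tail function *regular* if $p$ and $q$ are bounded away from zero and $\nu$ has a positive $C^1$ density, again denoted by $\nu$, such that
$$\nu+\nu_s^2/\nu\le(x\wedge y)\,\varpi(z)\quad\text{for some integrable }\varpi. \tag{8}$$
Regularity is unaffected by rescaling the coordinates. For locally absolutely continuous $a$, put
$$\|a\|_*^2=\int_0^\infty(a'^2+a^2+a^2/x^2)\,e^{-x}dx.$$
If this is finite, then $a(0)=0$ and $a(x)=O(e^{x/2})$, and $a$ is a limit in this norm of functions in $C_c^\infty(0,\infty)$.

For standard $\ell$, the functions $a$ and $b$ in (3) have finite norm. Indeed, $a=-\mathrm E[g\mid X>x]$ is in $L^2(e^{-x}dx)$ by Hardy's inequality, and so is $a'=a+\mathrm E[g\mid X=x]$. Since $a(0)=0$, Hardy's inequality also controls $a/x$.

**Lemma 5.3** *Let $\ell=\ell^\circ+\varepsilon\ell^1$, where $\ell^\circ$ is a standard tail function or zero, $\ell^1$ is regular with partial derivatives $p^1,q^1$, and $0<\varepsilon\le1$. Let $0\le\eta\le1/2$ satisfy $(1-\eta)\ell\ge x\vee y$. If $\|a\|_*+\|b\|_*<\infty$, then $\varepsilon(p^1a+q^1b)=D_g$ for some $g\in L_0^2(P_\ell)$ with*
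$$\mathrm E[g^2e^{\eta\rho}]\le c\,\varepsilon\,(\|a\|_*^2+\|b\|_*^2),$$
*where $c$ depends only on $\ell^1$.*

*Proof.* By symmetry, take $b=0$. Put $\alpha(r)=a(x)/x$, so that $h=\varepsilon p^1a=\varepsilon\alpha\ell^1_r$. Homogeneity gives $\ell^1_{rr}=\ell^1_r+\nu^1$ and $\nu^1_r=\nu^1-\nu^1_s$. Therefore
$$\mathcal L_\ell h+h\mu=\varepsilon\big\{\alpha'\nu^1+\alpha\nu^1_r+(\ell_s-\ell_r)\alpha\nu^1+(\alpha+\alpha')\ell^1_r\ell_s\big\}.$$
The measure $\mu$ dominates both $\varepsilon\nu^1$ and $\varepsilon\ell^1_r\ell_s$, and $\ell_r+\ell_s=\ell$. So the right side is $(g+h)\mu$ for a function $g$ with
$$(g+h)^2\mu\le c\,\varepsilon\,\{\alpha'^2+(1+\ell)^2\alpha^2\}\,x\varpi(z)+c\,\varepsilon\,(\alpha^2+\alpha'^2)\,x\,\ell_s .$$
Multiply by $e^{-(1-\eta)\ell}$ and integrate over $s$. We have $(1+\ell)^2e^{-(1-\eta)\ell}\le c(1+x)^2e^{-x}$ and $\int\ell_se^{-(1-\eta)\ell}ds\le2e^{-x}$. The integral over $r$ is then at most
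$$c\,\varepsilon\int\{\alpha'^2+(1+x)^2\alpha^2\}\,e^{-x}dx\le c\,\varepsilon\|a\|_*^2.$$
By (1), also $\mathrm E[h^2e^{\eta\rho}]\le c\,\varepsilon^2\|a\|_*^2$. Now apply Lemma 2.1. □

For regular $\ell$, let $\mathcal T_1(\ell)$ consist of those $g\in\mathcal T(\ell)$ for which $k_g$ is $C^2$ on $(0,\infty)^2$. Put
$$\tau^2(\ell,t)=\sup\{k_g(x_t,y_t)^2:g\in\mathcal T_1(\ell),\ \|g\|\le1\}.$$
This quantity is also unaffected by rescaling the coordinates.

**Lemma 5.4** *Let $G\in\mathcal P$ have a regular tail function $\ell$. Over any neighbourhood of $G$ in $\mathcal P$, the lower limit of $n$ times the minimax mean squared error at $t$ is at least $\tau^2(\ell,t)$. For integrated squared error, it is at least $\int_0^1\tau^2(\ell,t)\,dt$.*

*Proof.* Take $\ell$ standard. Call a function $k$ *simple* if it is homogeneous, is $C^1$ on $(0,\infty)^2$, and $k_{rs}/\nu$ is a bounded function of $z$ with compact support. Let $\mathcal T_2$ be the linear space of scores $g$ with $D_g=k+pa+qb$, where $k$ is simple and $a,b\in C_c^\infty(0,\infty)$.

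*Step 1: the closure of $\mathcal T_2$ contains $\mathcal T_1(\ell)$.* Let $g\in\mathcal T_1(\ell)$. By Lemma 5.3 with $\ell^\circ=0$ and $\varepsilon=1$, the part $pa+qb$ of (3) has a score that is a limit of elements of $\mathcal T_2$. We may therefore assume that $D_g=k$ is homogeneous and $C^2$.

Its gradient $\nabla k$ is a function of $z$. By (2), this gradient is square-integrable on the unit square, that is, $\int|\nabla k(z)|^2e^{-|z|}dz<\infty$. Choose $m\to\infty$ along a sequence such that $|\nabla k(\pm m)|^2e^{-m}\to0$.

Let $k^m$ equal $k$ for $|z|\le m$, and continue it linearly, with gradient $\nabla k(\pm m)$, for $\pm z>m$. Then $k^m$ is simple, and its score $g^m$ equals $g$ for $|z|<m$. Since $\mu\ge c\,xy\,dr\,ds$, Lemma 2.1 gives
$$|g^m|\le c(1+\rho)|\nabla k(\pm m)|\qquad\text{for }\pm z>m.$$
By (1) and (8), $\mathrm E[(1+\rho)^2\mathbf 1(|z|>m)]\le ce^{-m}$. Hence $g^m\to g$.

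*Step 2: submodels.* Take orthonormal $g_1,\dots,g_d\in\mathcal T_2$, with components $k_i,a_i,b_i$. For small $\theta\in\mathbb R^d$, the function $\ell^\theta=\ell+\sum_i\theta_ik_i$ is a tail function, because its gradient and $-\ell^\theta_{rs}$ are positive. Consider the survivor functions
$$\exp\Big\{-\ell^\theta\Big(x+\sum_i\theta_ia_i(x),\ y+\sum_i\theta_ib_i(y)\Big)\Big\}. \tag{9}$$
After the strictly decreasing coordinate transformations $G_j^{-1}(e^{-\cdot})$, where $G_1,G_2$ are the margins of $G$, these laws belong to $\mathcal P$ and pass through $G$.

We check differentiability in quadratic mean at $\theta=0$. By (1), the density of $P_{\ell^\theta}$ with respect to $P_\ell$ is $e^{-\sum\theta_ik_i}$ times a polynomial in $\theta$ with bounded coefficients, and $|k_i|\le c\ell$. So $P_{\ell^\theta}$ is differentiable in quadratic mean, by dominated convergence.

The two coordinate changes in (9) act on square roots of densities as isometries, strongly continuous in $\theta$. Let $f$ be the density of $P_\ell$ in the coordinates $(r,s)$. Lemma 5.3, applied with $a(x)=x$ on a compact interval, shows that $\partial_r\sqrt f$ is square-integrable on every strip in which $r$ is bounded. The same holds with $r$ replaced by $s$. As the coordinate changes are smooth and compactly supported, each isometry is differentiable in $\theta$ at $\sqrt f$.

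It follows that (9) is differentiable in quadratic mean, with scores $g_1,\dots,g_d$. Differentiating the Pickands function of $\ell^\theta$ at $t$ gives the partial derivatives $k_{g_i}(1-t,t)$.

*Step 3: the bound.* We use the local asymptotic minimax theorem of Hájek (1972), in the form of van der Vaart (1998, Theorem 8.11). In a model that is differentiable in quadratic mean at $0$, with identity information matrix, consider a parameter that is differentiable at $0$ with Jacobian matrix $R$. Over any neighbourhood of $0$, the lower limit of $n$ times the minimax quadratic risk is at least $\operatorname{tr}(RR^\top)$.

For estimation at $t$, this gives the bound $\sum_{i\le d}k_{g_i}(1-t,t)^2$. For integrated squared error, apply the theorem to finitely many Fourier coefficients of the Pickands function and use Bessel's inequality. This gives the integral of the same sum. Finally, let the $g_i$ run through an orthonormal basis of the closure of $\mathcal T_2$ chosen inside $\mathcal T_2$. Parseval's identity and Step 1 complete the proof. □

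The next lemma carries the bound over to arbitrary copulas.

**Lemma 5.5** *Let $\ell$ be any standard tail function, with Pickands function $A$, and fix a sign $\pm$. There are regular tail functions $\ell^{\varepsilon,m}$ such that, as $m\to\infty$ and then $\varepsilon\downarrow0$, their Pickands functions converge uniformly to $A$ and*
$$\liminf_{\varepsilon\downarrow0}\liminf_{m\to\infty}\tau^2(\ell^{\varepsilon,m},t)\ge\|\Pi\varphi_t^\pm\|^2\qquad\text{for all }0<t<1.$$

*Proof.* Let $\ell^1=c_1x+c_2y+(x^2+y^2)^{1/2}$, with $(c_1,c_2)=(2,1)$ for the plus sign and $(1,2)$ for the minus sign. Then $\nu^1=x^2y^2(x^2+y^2)^{-3/2}$, and $\ell^1$ is regular.

Let $\xi$ be a random variable with density $f_0^2$, where $0\le f_0\in C_c^\infty(1,2)$. Let $\kappa$ be the density of $N=e^{-m\xi}$. Then $0<N<e^{-m}$, $\int\kappa'^2/\kappa<\infty$, and a change of variables gives
$$\int\frac{\{(N\kappa(N))'\}^2}{\kappa(N)}\,dN=\frac4{m^2}\int f_0'^2\ \longrightarrow\ 0. \tag{10}$$
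Thus $\kappa$ carries almost no Fisher information about scale.

Define $Sh(x,y)=\mathrm E\,h(x,ye^N)$. This is a convolution in $s$, so it also acts on measures and commutes with $\partial_r$ and $\partial_s$. Put
$$\ell^{\varepsilon,m}=S(\ell+\varepsilon\ell^1).$$
This is a tail function, and its partial derivatives are at least $\varepsilon$. Its measure $\nu$ has a smooth, positive density. By the Cauchy–Schwarz inequality, (8) holds with $\varpi$ a multiple of the convolution of a finite measure with $(\kappa+\kappa'^2/\kappa)(-\,\cdot\,)$. So $\ell^{\varepsilon,m}$ is regular. The convergence of the Pickands functions is clear.

Fix $g\in\mathcal T(\ell)$, with $D_g=k+pa+qb$ as in (3). We will show that
$$Sk+\ell^{\varepsilon,m}_x\,a+\ell^{\varepsilon,m}_y\,b=D_{g^{\varepsilon,m}}\quad\text{under }P_{\ell^{\varepsilon,m}},\qquad \limsup_{\varepsilon\downarrow0}\limsup_{m\to\infty}\|g^{\varepsilon,m}\|\le\|g\|. \tag{11}$$

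This suffices. The function $Sk$ is smooth, homogeneous and zero on the axes, so $g^{\varepsilon,m}\in\mathcal T_1(\ell^{\varepsilon,m})$. Its value at the point $(x_t,y_t)$ belonging to $\ell^{\varepsilon,m}$ is
$$\mathrm E\,k\Big(\frac{1-t}{1+\varepsilon(c_1+1)},\ \frac{t\,e^N}{\{1+\varepsilon(c_2+1)\}\,\mathrm Ee^N}\Big).$$
The argument approaches $(1-t,t)$ from the chosen side, so the value tends to $\langle g,\varphi_t^\pm\rangle$. Taking $g=\Pi\varphi_t^\pm$ proves the lemma. It remains to prove (11).

*Step 1: adding $\varepsilon\ell^1$.* Let $(X',Y')$ have law $P_{\varepsilon\ell^1}$ and be independent of $(X,Y)$. The pair $(X\wedge X',Y\wedge Y')$ has tail function $\ell+\varepsilon\ell^1$. The conditional expectation $g_1$ of $g(X,Y)$ given this pair satisfies $D_{g_1}=D_g$ and $\|g_1\|\le\|g\|$. The pair is bounded by $(X',Y')$, which is independent of $g(X,Y)$. Hence $\mathrm E[g_1^2e^{\eta\rho}]<\infty$ under $P_{\ell+\varepsilon\ell^1}$, for small $\eta>0$ depending on $\varepsilon$.

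Add to $g_1$ the score of $\varepsilon(p^1a+q^1b)$ from Lemma 5.3. The sum has norm at most $\|g\|+c\sqrt\varepsilon$.

Now fix $\varepsilon$, and let $\ell,p,q,\nu,\mu,g$ denote the objects just obtained. We have
$$h:=D_g=k+pa+qb,\qquad p,q\ge\varepsilon,\qquad\mathrm E[g^2e^{\eta\rho}]<\infty,$$
with the original $k,a,b$. By (2), $h^2\le ce^{(1-\eta)\ell}$, and
$$h,\ h_x,\ h_y\in L^2(e^{-(1-\eta/2)\ell}\,dx\,dy). \tag{12}$$

Put $\bar\ell=S\ell$, with associated measures $\bar\nu=S\nu$ and $\bar\mu$, and write $\bar{\mathcal L}=\mathcal L_{\bar\ell}$. For a measure $f\bar\mu$, let $[f\bar\mu]$ be the norm of $f$ in $L^2(P_{\bar\ell})$. With $\beta(s)=b(y)/y$, the left side of the identity in (11) is $Sh+d$, where
$$d=\beta\,S\ell_s-S(\beta\ell_s).$$
By Lemma 2.1, it is enough to show that $\limsup_m[\bar{\mathcal L}Sh]\le\|g\|$ and $[\bar{\mathcal L}d]\to0$.

*Step 2: the term $Sh$.* Since $\mathcal L_\ell h=g\mu$,
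$$\begin{aligned}\bar{\mathcal L}Sh=S(g\mu)&+\{\bar\ell_sSh_r-S(\ell_sh_r)\}+\{\bar\ell_rSh_s-S(\ell_rh_s)\}\\&+\{S(h\ell_r\ell_s)-\bar\ell_r\bar\ell_sSh\}+\{S(h\nu)-\bar\nu\,Sh\}.\end{aligned} \tag{13}$$

As functions of $s$, $\ell_r$ is non-increasing and $\ell_s$ is non-decreasing. Chebyshev's association inequality gives $S(\ell_r\ell_s)\le\bar\ell_r\bar\ell_s$, that is, $S\mu\le\bar\mu$. By the Cauchy–Schwarz inequality,
$$[S(g\mu)]^2\le\int e^{-\bar\ell}\,dS(g^2\mu)\longrightarrow\|g\|^2.$$
Here dominated convergence applies because $\mathrm E[g^2e^{\eta\rho}]<\infty$.

The first three terms in braces in (13) are functions. Since $\bar\mu\ge\varepsilon^2xy\,dr\,ds$ and $\bar\ell\ge\ell$, any function $\phi$ satisfies
$$[\phi]^2\le\varepsilon^{-2}\iint(\phi/xy)^2e^{-\ell}\,dx\,dy.$$
For large $m$, the operators $S$ are uniformly bounded from the space in (12) to $L^2(e^{-\ell}dx\,dy)$, and they converge strongly to the inclusion. Moreover, $\bar\ell_x\to p$ and $\bar\ell_y\to q$ boundedly almost everywhere. The three terms therefore tend to zero.

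The last term is bounded in absolute value by $\bar\nu$ times the oscillation of $h(x,\cdot)$ over $[y,y\exp(e^{-m})]$. This oscillation tends to zero uniformly on bounded sets, and for large $m$ its square is at most $ce^{(1-\eta/2)\ell}$. By the bound following (1), the last term also tends to zero.

*Step 3: the term $d$.* We have
$$d(r,s)=\int\ell_s(r,w)\{\beta(s)-\beta(w)\}\,\kappa(w-s)\,dw.$$
Put $\Theta(s,N)=\beta'(s)\kappa(N)+\{\beta(s+N)-\beta(s)\}\kappa'(N)$. Write $\nu(dr,dw)=\nu(r,dw)\,dr$. Differentiation gives
$$-d_{rs}+\bar\ell_rd_s=\int\Theta(s,w-s)\,\{\nu(r,dw)+\bar\ell_r(r,s)\,\ell_s(r,w)\,dw\}.$$
If $\Theta$ is replaced by $\kappa(w-s)$, the right side becomes the density of $\bar\mu$.

Apply the Cauchy–Schwarz inequality, multiply by $e^{-\bar\ell}$ and integrate over $r$. The second margin of $\nu$ is at most $ce^w\,dw$, while $\ell_s(r,w)\le ce^w$ and $\int\bar\ell_re^{-\bar\ell}dr=e^{-\bar\ell(0,y)}\le e^{-(1+\varepsilon)y}$. Hence
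$$[-d_{rs}+\bar\ell_rd_s]^2\le c\iint\frac{\Theta(s,N)^2}{\kappa(N)}\,dN\ ye^{-(1+\varepsilon)y}\,ds. \tag{14}$$

Now write
$$\Theta(s,N)=\beta'(s)\,(N\kappa)'+N\kappa'\,\Big\{\frac{\beta(s+N)-\beta(s)}N-\beta'(s)\Big\}.$$
Both $\beta$ and $\beta'$ are in $L^2(ye^{-y}ds)$, because $\|b\|_*<\infty$. The contribution of the first term to (14) tends to zero by (10). In the second term, $\int(N\kappa')^2/\kappa$ is bounded, again by (10). The expression in braces tends to zero in $L^2(ye^{-(1+\varepsilon)y}ds)$, uniformly in $0<N<e^{-m}$, by continuity of translations. So (14) tends to zero.

The remaining parts of $\bar{\mathcal L}d$ are $\bar\ell_sd_r$ and $-d\bar\mu$, where
$$d_r=\int\{\beta(w)-\beta(s)\}\,\kappa(w-s)\,\nu(r,dw),\qquad|d|\le cy\,\mathrm E|\beta(s+N)-\beta(s)|.$$
Since $\bar\ell_s\le cy$, the same integration over $r$ bounds both squared norms by
$$c\int\mathrm E\{\beta(s+N)-\beta(s)\}^2\,y^3e^{-(1+\varepsilon)y}\,ds,$$
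which tends to zero. This proves (11). □

**Proof of Theorem 4.1**

*Upper bounds.* For $G\in\mathcal N_\delta$, the copulas of $F$ and $G$ differ by at most $3\delta$, so $\|A_G-A\|_\infty\le c\delta$. If the upper bound in (i) failed, a diagonal choice would produce a sequence $A_n\to A$ contradicting Theorem 3.3. For (ii), use the same argument together with the reverse Fatou lemma, which applies by the uniform moment bound.

*Lower bounds.* Fix $\delta>0$. Combine the margins of $F$ with the copula of $\ell^{\varepsilon,m}$. For small $\varepsilon$ and large $m$, the resulting law lies in the open set $\mathcal N_\delta$. By Lemma 5.4, the lower limit of the normalized minimax risk over $\mathcal N_\delta$ is at least $\tau^2(\ell^{\varepsilon,m},t)$ in case (i), and at least its integral in case (ii).

Lemma 5.5, applied with both signs, proves (i). For (ii), use Fatou's lemma twice, and note that $\varphi_t^-=\varphi_t^+$ for all but countably many $t$. □

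**Proof of Corollary 4.2**

The first inequality follows from Theorem 4.1. The last follows from Theorem 3.3, because the set of Pickands functions is compact. The whole model is both open and closed. The supremum of $\sigma^2(\cdot,t)$ over a ball with given centre is monotone in the radius, and the outer bounds agree at every radius where it is continuous. □

**Proof of Theorem 4.3**

The computation in Lemma 3.1, with $D_g$ in place of $k_g$, shows that the kernel of the modified operator $K$ is $\mathcal T^0(\ell)$. Lemmas 5.1 and 5.2 hold with the same proofs, except that no ranks or estimated derivatives occur. In (7) we now have $\mathbf u'=\mathbf u$. So $n^{1/2}(\hat A_n^0-A_n)$ converges along subsequences to $t\mapsto\mathbb D(1-t,t)$ in $\ell^\infty[0,1]$. This gives the limit law and the upper bounds.

For the lower bounds, take $a=b=0$ throughout Lemmas 5.4 and 5.5. The operator $S$ and rescaling of the coordinates both preserve the property of vanishing on the axes. In Step 1 of Lemma 5.4, replace $k^m$ by the simple function
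$$k^m-xk^m(1,0)-yk^m(0,1).$$
The two coefficients tend to zero because $g^m\to g$. The submodels (9) then have fixed margins, and the rest of the argument is unchanged.

Finally, the influence function of the estimator of Segers (2004) at $t$ is $-A(t)\log\xi(t)$ plus a constant and multiples of $\log X$ and $\log Y$, where $\xi(t)=\{X/(1-t)\}\wedge\{Y/t\}$. Every $g\in\mathcal T^0(\ell)$ is orthogonal to functions of $X$ alone and of $Y$ alone, and
$$\mathrm E[-gA(t)\log\xi(t)]=A(t)\int_0^\infty D_g(w(1-t),wt)\,e^{-wA(t)}\,\frac{dw}w=D_g(1-t,t).$$
The projection of that influence function onto $\mathcal T^0(\ell)$ is therefore $\Pi^0\chi_{1-t,t}$, and its variance is at least $\sigma_0^2(A,t)$. □

## References

Ambrosio, L. (2004) "Transport equation and Cauchy problem for BV vector fields", *Inventiones Mathematicae* **158**, 227–260.

Blumenthal, S. and Cohen, A. (1968) "Estimation of the larger of two normal means", *Journal of the American Statistical Association* **63**, 861–876.

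Bücher, A., Dette, H. and Volgushev, S. (2011) "New estimators of the Pickands dependence function and a test for extreme-value dependence", *Annals of Statistics* **39**, 1963–2006.

Bücher, A., Segers, J. and Volgushev, S. (2014) "When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs", *Annals of Statistics* **42**, 1598–1634.

Capéraà, P., Fougères, A.L. and Genest, C. (1997) "A nonparametric estimation procedure for bivariate extreme value copulas", *Biometrika* **84**, 567–577.

Carrasco, M. and Florens, J.P. (2000) "Generalization of GMM to a continuum of moment conditions", *Econometric Theory* **16**, 797–834.

Chen, X., Fan, Y. and Tsyrennikov, V. (2006) "Efficient estimation of semiparametric multivariate copula models", *Journal of the American Statistical Association* **101**, 1228–1240.

DiPerna, R.J. and Lions, P.L. (1989) "Ordinary differential equations, transport theory and Sobolev spaces", *Inventiones Mathematicae* **98**, 511–547.

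Fils-Villetard, A., Guillou, A. and Segers, J. (2008) "Projection estimators of Pickands dependence functions", *Canadian Journal of Statistics* **36**, 369–382.

Genest, C. and Segers, J. (2009) "Rank-based inference for bivariate extreme-value copulas", *Annals of Statistics* **37**, 2990–3022.

Gudendorf, G. and Segers, J. (2011) "Nonparametric estimation of an extreme-value copula in arbitrary dimensions", *Journal of Multivariate Analysis* **102**, 37–47.

Hájek, J. (1972) "Local asymptotic minimax and admissibility in estimation", *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability* **1**, 175–194.

Kiefer, J. (1961) "On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm", *Pacific Journal of Mathematics* **11**, 649–660.

Kojadinovic, I., Segers, J. and Yan, J. (2011) "Large-sample tests of extreme-value dependence for multivariate copulas", *Canadian Journal of Statistics* **39**, 703–720.

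Peng, L., Qian, L. and Yang, J. (2013) "Weighted estimation of the dependence function for an extreme-value distribution", *Bernoulli* **19**, 492–520.

Pickands, J. (1981) "Multivariate extreme value distributions", *Bulletin of the International Statistical Institute, Proceedings of the 43rd Session*, 859–878.

Segers, J. (2004) "Non-parametric inference for bivariate extreme-value copulas", CentER Discussion Paper 2004-91, Tilburg University.

Segers, J., van den Akker, R. and Werker, B.J.M. (2014) "Semiparametric Gaussian copula models: geometry and efficient rank-based estimation", *Annals of Statistics* **42**, 1911–1940.

van der Vaart, A.W. (1998) *Asymptotic Statistics.* Cambridge University Press.
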